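# Best-of-Both-Worlds Bandits with Bounded Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A best-of-both-worlds bandit algorithm has logarithmic regret when rewards are stationary and sublinear regret when an oblivious adversary chooses them. Up to logarithmic factors, either guarantee alone can be had with polylogarithmic memory. We show that having both takes memory nearly linear in the number of arms $K$, and we determine the trade-off below that threshold. Let $\Delta_2\le\dots\le\Delta_K$ be the gaps. Any adversarially robust algorithm with $M$ bits has stationary regret at least of order $\sum_{i\ge2}\log T/\min\{\Delta_i,\Delta_m\}$, where $m=O(M+\log T)$. Thus every arm outside the top $m$ costs as much as the $m$-th best arm. We then give an algorithm that matches this bound, up to polylogarithmic factors in regret and memory, and has adversarial regret $\tilde O(\sqrt{KT})$. The worst-case price of robustness with $M\le K$ bits is therefore a factor $\tilde\Theta(K/M)$.

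## 1 Introduction

We study how much memory a bandit algorithm needs to be near-optimal for stationary rewards while remaining safe for arbitrary ones. With unrestricted memory, one algorithm attains regret $O(\sum_i\log T/\Delta_i)$ in the first case and $O(\sqrt{KT})$ in the second [ZS21]. Every such algorithm that we know keeps a statistic for each arm. To our knowledge, it has been open whether this is necessary.

*Example Scenario.* A recommender has found the best item in a large catalogue. A few thousand items are almost as good, and the rest are poor. A close competitor could overtake the leader after a short spell of popularity, so it must be checked often. A poor item is far behind and can be checked rarely. If the recommender cannot remember which items are the close competitors, it has to find them again for every check, and it pays for all the poor items it tries along the way.

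We show that this cost is unavoidable and that, up to logarithmic factors, it is the only cost of limited memory. Our contributions are as follows.

**Information-theoretic Lower Bound.** We lower bound the stationary regret of every $M$-bit algorithm with a nontrivial adversarial guarantee. The bound applies to each gap profile separately. The adversary in the proof is oblivious and uses only two changepoints.

**Scout-and-Watch (SAW).** We give an algorithm that remembers fewer than $m$ arms by name and watches all the others through a single statistic. Its stationary regret matches the lower bound, and its adversarial regret is minimax optimal, both up to polylogarithmic factors.

## 2 Related Work

Best-of-both-worlds bandits were introduced by Bubeck and Slivkins [BS12] and sharpened in [AC16, ZS21]. SAW follows the plan of [BS12]: act as if rewards are stationary, resample discarded arms at a decaying rate, and switch algorithms if a test fails. Dann, Wei and Zimmert [DWZ23] run an adversarial algorithm on all arms except one candidate, and we treat the unremembered arms in a similar way. None of these works restricts memory.

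For stationary rewards alone, Liau et al. [LPSY18] come within a factor $O(\log(1/\Delta_2))$ of the optimal regret with a constant number of words. Our scout is a variant of their algorithm. Lower bounds for streaming bandits, such as [AKP22], rely on restricted access to the arms. Here any arm may be pulled at any time.

For adversarial rewards alone, Xu and Zhao [XZ21] gave the first sublinear-memory bandit algorithm. With polylogarithmic memory, Braverman et al. [BGW+26] obtain regret $\tilde O(KT^{2/3})$. Brukhim et al. [BCC26] obtain $\tilde O(K^{1/3}T^{2/3})$ and ask about $\sqrt{KT}$. Xing et al. [XWH+26, Appendix D] also study this problem. We need a time-uniform, high-probability $\tilde O(\sqrt{KT})$ bound and prove one in Appendix C, but we do not claim the purely adversarial rate as our contribution.

Under full information, the optimal regret with $M$ bits is $\tilde\Theta(\sqrt{KT/M})$ [SWXZ22, PZ23, PR23]. That lower bound lies below the bandit minimax rate, so it gives no obstruction here. Polynomial memory lower bounds are known for adaptive adversaries [PR23] and for identification [BCC26]. Ours concerns regret against an oblivious adversary.

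## 3 Problem Setup

**General Setup.** There are $K\ge2$ arms and a known horizon $T\ge K$. An environment is a table of means $g_t(i)\in[0,1]$ fixed in advance. The rewards $X_t(i)\sim\mathrm{Ber}(g_t(i))$ are independent. Rewards in $[0,1]$ reduce to this case by randomized rounding. In round $t$ the learner pulls $A_t$ and sees only $X_t(A_t)$. Its regret is
$$\mathrm{Reg}(g)=\max_i\sum_{t=1}^Tg_t(i)-\mathbb E\sum_{t=1}^Tg_t(A_t).$$
The environment is *stationary* if $g_t=\mu$ for all $t$.

An algorithm *uses $M$ bits* if the state that it carries between rounds lies in $\{0,1\}^M$. Within a round it may use the round number, fresh randomness and arbitrary computation.

**Notation.** We index stationary means so that $\mu_1>\mu_2\ge\dots\ge\mu_K$. The learner does not know this order. Put $\Delta_i=\mu_1-\mu_i$ and, for $2\le m\le K$,
$$H=\sum_{i=2}^K\frac1{\Delta_i},\qquad H_m=\sum_{i=2}^K\frac1{\min\{\Delta_i,\Delta_m\}}.$$
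Then
$$\max\Big\{H,\frac{K-1}{\Delta_m}\Big\}\le H_m\le H+\frac K{\Delta_m},\qquad \frac{m-1}{\Delta_m}\le H.\tag{1}$$
The letters $c,c'$ denote positive absolute constants that may change between statements. A tilde hides powers of $\log T$.

**Illustrative Example.** Let $\mu_1=3/4$ and $\Delta_2=\dots=\Delta_m=1/(2K)$, and let all other gaps be $1/2$. Then $H\le2Km$, whereas $H_m=2K(K-1)$.

**Objective Specification.** An algorithm is *$R$-robust* if $\mathrm{Reg}(g)\le R$ for every table $g$. The best possible $R$ is of order $\sqrt{KT}$ [ACFS02, ZS21]. We seek the least stationary regret of an $R$-robust algorithm with $M$ bits.

**Informal Statement of Our Results.**

**Theorem 1 (informal).** *With memory for about $m$ arms, the optimal stationary regret of a robust algorithm is $\tilde\Theta(H_m)$. This holds at every robustness level from $R=\tilde O(\sqrt{KT})$ up to a small constant times $T\Delta_2$.*

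## 4 A fundamental lower bound for robust algorithms

We first show what robustness costs when memory is short. Write $\overline{\mathrm{Reg}}(\mu)$ for the regret averaged over all assignments of the means $\mu_1,\dots,\mu_K$ to the arms.

**Theorem 2.** *Consider an $R$-robust algorithm that uses $M$ bits, where $R\ge\sqrt T$. Let $m=\min\{K,\max\{16M,\lceil2\log_2T\rceil\}\}$. For every $\mu\in[1/4,3/4]^K$ with $\Delta_2\ge1000R/T$,*
$$\overline{\mathrm{Reg}}(\mu)\ \ge\ c\,H_m\,\ln\frac{T\Delta_2}{R}.$$

**Robustness–Memory Trade-off.** The level $R$ enters the bound only through the logarithm. Even $R=T^{0.99}$ replaces the classical complexity $H$ [LR85] by $H_m$. In the illustrative example, this is a loss of order $K/m$.

**Information Structure.** At time $t$, a top-$m$ arm trails the best arm by at most $\Delta_mt$. If its mean rises to $\mu_1+a$, it takes the lead within $\Delta_mt/a$ rounds. A robust learner must therefore sample it about $1/a^2$ times in every window of that order of length.

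A learner that has forgotten which arms these are spends as many samples on the arms with gap near $a$. Each such arm costs about $1/a$ per window, or $1/(\Delta_mt)$ per round. The scale $a$ cancels, which is why all forgotten arms cost the same.

**Proof Sketch for Theorem 2.** We hide each top arm in a group of decoys whose gaps are comparable to one another. A changepoint argument in the style of [GM11, AC16] shows that the hidden arm is usually sampled heavily in each window. From any fixed memory state, it is exponentially unlikely that many hidden arms are found before their decoys. A union bound over memory states, as in [BC82, PR23], completes the argument. Appendix A has the full proof.

## 5 The SAW Algorithm

The lower bound suggests remembering the closest competitors and treating all other arms as one unit. Set $L=\lceil20\log_2T\rceil$ and $V=c_0KL^6$, where $c_0$ is a large absolute integer. We assume $T\ge V$, since otherwise pulling a fixed arm satisfies Theorem 4 below.

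The unremembered arms are handled by the following subroutine, constructed in Appendix C.

**Proposition 3.** *For every nonempty $C\subseteq[K]$ and $\varepsilon\in[1/T,1]$, there is an algorithm $\mathsf{Pool}(C,\varepsilon)$ that pulls only arms of $C$ and uses $O(L^6)$ bits besides the description of $C$. For every table $g$, with probability at least $1-T^{-10}$,*
$$\sum_{t\le\tau}\big(g_t(i)-g_t(A_t)\big)\le\varepsilon\tau+V/\varepsilon\qquad\text{for all }i\in C,\ \tau\le T.$$

When $\mathsf{Pool}$ is run on a random subset of rounds, its reward gives an upper confidence bound on the total reward of every arm in $C$ at once.

**The Scout.** The scout maintains a partition of the arms into *cells*. A cell may carry a *tag* $d_C$, which estimates its gap. Untagged cells have $d_C=0$. Initially there is one untagged cell $[K]$, called the *remainder*, and every arm is a candidate.

The scout works in passes $r=1,2,\dots$, starting with $\theta_0=0$. In pass $r$ it visits the candidates one at a time. For levels $k=1,\dots,r$, it pulls the current arm $L4^k$ fresh times. If their average is below $\theta_{r-1}-2^{1-k}$, it rejects the arm and ends the visit. Arms that are not rejected *survive* the pass. The new threshold $\theta_r$ is the largest level-$r$ average of a survivor, minus $2^{-r}$.

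- While passes have at least $m$ survivors, all arms remain candidates. At most $m$ names are stored during a pass.
- After the first pass $r$ with fewer than $m$ survivors, each survivor becomes a *listed* singleton cell. The other arms form the remainder, which is tagged $2^{-r}$.
- From then on, the candidates are the untagged listed arms. One that is rejected in pass $r$ is tagged $2^{-r}$.

If a pass has no survivor, the scout pulls a fixed arm from then on.

**Algorithm 1: SAW$(m)$.** Start with total reward $G=0$ and certificate $U_{[K]}=0$. Let $\Gamma$ be a large absolute constant. For epochs $e=0,1,\dots$, put $\delta_e=2^{-e}$ and $n_e=4V/\delta_e^2$, and do the following.

1. Adopt the scout's current cells and tags for the whole epoch. A new cell inherits the certificate of the cell it came from.
2. Let $v_C=L$ for listed cells and $v_C=V$ for the remainder. Set
$$\varepsilon_C=\max\{\delta_e,d_C/64\},\qquad p_C=\frac{v_C}{n_e\varepsilon_C^2},\qquad U_C\leftarrow U_C+8\varepsilon_Cn_e.$$
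3. Start a fresh $\mathsf{Pool}(C,\varepsilon_C)$ as the *watcher* of the remainder. The watcher of a listed cell always pulls its arm.
4. In each of the next $n_e$ rounds:
   - Independently give the round to the watcher of $C$ with probability $p_C$, and to the scout with the remaining probability.
   - Add the reward $X$ to $G$. If the watcher of $C$ played, add $X/p_C$ to $U_C$.
   - If $\max_CU_C>G+\Gamma V/\delta_e$, raise the *alarm* and run $\mathsf{Pool}([K],\sqrt{V/T})$ for all remaining rounds.

The sampling rule is well defined because $\sum_Cp_C\le(V+KL)/(4V)\le1/2$.

### 5.1 Theoretical guarantees for SAW

**Theorem 4.** *For $2\le m\le K$, SAW$(m)$ uses $O(m\log T+\log^6T)$ bits and satisfies the following.*

1. *(Robustness) For every table $g$, $\ \mathrm{Reg}(g)=O(\sqrt{KT}\log^3T)$.*
2. *(Stationary regret) For every $\mu$,*
$$\mathrm{Reg}(\mu)=O\Big(H\log^2T+\frac K{\Delta_m}\log^7T\Big)=\tilde O(H_m).$$

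**Interpretation of the Bound.** The first term pays for the scout and for watching the listed arms. The second pays for watching the remainder. Theorem 2 shows that both are needed.

**The Price of Robustness.** The two theorems determine the worst-case loss relative to $H$.

**Corollary 5.**

*(a) If $M$ is at least a large constant times $\log^6T$, some $\tilde O(\sqrt{KT})$-robust $M$-bit algorithm has $\mathrm{Reg}(\mu)=\tilde O((1+K/M)H)$ for every $\mu$.*

*(b) Let $\gamma\in(0,1/2]$ and $T^{\gamma/2}\ge2000K$. Every $T^{1-\gamma}$-robust $M$-bit algorithm has a stationary instance with*
$$\mathrm{Reg}(\mu)\ge c\gamma\,\frac{K}{M+\log T}\,H\log T.$$

*Proof.* For (a), take $m=\min\{K,\Theta(M/L)\}$ in Theorem 4 and use (1). For (b), apply Theorem 2 to the illustrative example, where $H_m/H\ge(K-1)/m$ and $T\Delta_2/R\ge T^{\gamma/2}$. ∎

**Sketch of the Proof of Theorem 4.** In every environment, $U_C$ bounds the total mean reward of each arm in $C$. The regret is therefore small for as long as the alarm is silent. In a stationary environment, a tagged cell falls further behind in each epoch. This deficit pays for its wider error bar in the next epoch, so the alarm stays silent. Appendix B has the full proof.

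## References

[AC16] P. Auer, C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. COLT 2016.

[ACFS02] P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.

[AKP22] A. Agarwal, S. Khanna, P. Patil. A sharp memory-regret trade-off for multi-pass streaming bandits. arXiv:2205.00984.

[BC82] A. Borodin, S. Cook. A time-space tradeoff for sorting on a general sequential model of computation. SIAM J. Comput., 1982.

[BCC26] N. Brukhim, N. Cesa-Bianchi, C. Ciliberto. Lookahead identification in adversarial bandits: accuracy and memory bounds. arXiv:2603.00803.

[BGW+26] V. Braverman, S. Garg, C. Wang, D. Woodruff, S. Zhou. Online learning with limited information in the sliding window model. arXiv:2601.03533.

[BS12] S. Bubeck, A. Slivkins. The best of both worlds: stochastic and adversarial bandits. COLT 2012.

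[BY20] O. Ben-Eliezer, E. Yogev. The adversarial robustness of sampling. PODS 2020.

[Cla95] K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM, 1995.

[DWZ23] C. Dann, C.-Y. Wei, J. Zimmert. A blackbox approach to best of both worlds in bandits and beyond. COLT 2023.

[GM11] A. Garivier, E. Moulines. On upper-confidence bound policies for switching bandit problems. ALT 2011.

[HW98] M. Herbster, M. Warmuth. Tracking the best expert. Machine Learning, 1998.

[LPSY18] D. Liau, E. Price, Z. Song, G. Yang. Stochastic multi-armed bandits in constant space. AISTATS 2018.

[LR85] T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.

[LS20] T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

[Pag54] E. S. Page. Continuous inspection schemes. Biometrika, 1954.

[PR23] B. Peng, A. Rubinstein. Near optimal memory-regret tradeoff for online learning. arXiv:2303.01673.

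[PZ23] B. Peng, F. Zhang. Online prediction in sub-linear space. SODA 2023.

[SNL14] A. Sani, G. Neu, A. Lazaric. Exploiting easy data in online optimization. NeurIPS 2014.

[SWXZ22] V. Srinivas, D. Woodruff, Z. Xu, S. Zhou. Memory bounds for the experts problem. STOC 2022.

[XWH+26] S. Xing, K. Wu, H. He, Y. Guo, Y. Shi. Agentic group evolution for frontier scientific discovery. arXiv:2612.00750.

[XZ21] X. Xu, Q. Zhao. Memory-constrained no-regret learning in adversarial multi-armed bandits. arXiv:2002.11804.

[ZS21] J. Zimmert, Y. Seldin. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

# Appendix

## A Proof of Theorem 2

Assign *types* $1,\dots,K$ to the arms by a uniformly random permutation, and give the arm of type $i$ the mean $\mu_i$. We use the standard bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. With Pinsker's inequality, it gives
$$\mathrm{TV}\big(\mathrm{Ber}(p)^{\otimes s},\mathrm{Ber}(p')^{\otimes s}\big)\le|p-p'|\sqrt{8s/3}\qquad\text{for }p'\in[1/4,3/4].\tag{2}$$

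### A.1 The classical term

Fix the permutation and a type $i\ge2$, and let $N_i$ count its pulls. Let $\mathbb P'$ refer to the stationary environment in which $\mu_i$ is raised to $\mu_1+\Delta_i/4\le7/8$. Robustness in the two environments gives
$$\mathbb P(N_i>T/2)+\mathbb P'(N_i\le T/2)\le\frac{2R}{T\Delta_i}+\frac{8R}{T\Delta_i}.$$
By the Bretagnolle–Huber inequality and the divergence decomposition [LS20, Theorem 14.2 and Lemma 15.1], the left side is at least $\frac12\exp(-15\Delta_i^2\,\mathbb EN_i)$. Hence
$$\overline{\mathrm{Reg}}(\mu)\ge\sum_{i\ge2}\frac1{15\Delta_i}\ln\frac{T\Delta_i}{20R}\ge cH\ln\frac{T\Delta_2}R.\tag{3}$$

If $K<33m$, then (1) gives $H_m\le67H$, and the theorem follows. So assume $K\ge33m$. Then $m\ge16M$ and $m\ge2\log_2T$. Put $\Delta=\Delta_m$. By (1) and (3), it remains to show
$$\overline{\mathrm{Reg}}(\mu)\ge c\,\frac K\Delta\ln\frac{T\Delta}R.\tag{4}$$

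### A.2 The memory term

**Preliminaries.** Let $n=\lfloor K/m\rfloor-1$, so that $n\ge32$ and $mn\ge K/2$. For $j\in[m]$, *group $j$* consists of the *contender*, of type $j$, and $n$ *decoys*, of types $m+(j-1)n+1,\dots,m+jn$. Let $a_j\ge\Delta$ be the largest gap in the group.

Let $J$ be the set of groups whose decoys all have gap at least $a_j/2$. Across the decoys of any other group, the gap more than doubles. All decoy gaps lie in $[1/T,1/2]$, so $|J|\ge m-\log_2T\ge m/2$.

Fix an integer $t$ with $R/\Delta\le t\le T/129$. For $j\in J$, define
$$s_j=\Big\lfloor\frac1{400a_j^2}\Big\rfloor,\qquad \ell_j(t)=\Big\lceil\frac{128\Delta t}{a_j}\Big\rceil,\qquad I_j(t)=\{t+1,\dots,t+\ell_j(t)\}\subseteq[T].$$
Since $R\Delta\ge R^2/T\ge1$, we have $\Delta t\ge R\ge1/a_j$. Therefore $s_j\le\ell_j(t)/2$. Say that an arm of group $j$ is *opened* at its $(s_j+1)$-th pull after round $t$.

**Step 1: Contenders must be opened.** Fix the permutation and $j\in J$. Consider the environment that differs from $\mu$ in two ways. Contender $j$ has mean $\mu_1+a_j/4$ during $I_j(t)$, and all means are zero after $I_j(t)$. Let $p'$ be the probability, in this environment, that the contender is not opened during $I_j(t)$.

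The regret to the contender is at least $-\Delta t$ over the first $t$ rounds, and it is nonnegative in every later round. If the contender is not opened, the window contributes at least $(a_j/4)\ell_j(t)/2\ge16\Delta t$. Thus $R\ge16\Delta t\,p'-\Delta t$, which gives $p'\le1/8$.

During the window, the contender's mean differs by at most $5a_j/4$ between the two environments. By (2), its first $s_j$ rewards in the window can be coupled to agree with probability at least $7/8$. Use the same coins and the same other rewards in both runs. When the coupling succeeds, the runs coincide until the contender is opened or the window ends. So, in the stationary environment,
$$\mathbb P(\text{contender }j\text{ is opened during }I_j(t))\ge3/4.\tag{5}$$

**Step 2: Decoys are opened too.** All means in group $j$ lie in $[\mu_1-a_j,\mu_1]$. The probability of a fixed binary string is log-concave in the Bernoulli parameter, so its minimum over this interval is attained at an endpoint. By (2), these minima sum to at least $7/8$ over strings of length $s_j$. Hence there is a probability law $\nu_j$ such that $\mathrm{Ber}(p)^{\otimes s_j}\ge\frac78\nu_j$ for every mean $p$ in the group.

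We may therefore generate the rewards after round $t$ as follows. Each arm of a group $j\in J$ is independently *masked* with probability $7/8$. The first $s_j$ rewards of a masked arm are drawn from $\nu_j$. Those of an unmasked arm are drawn from the residual law for its type. All other rewards come from independent stacks indexed by type.

Condition on:

- the set of arms that forms each group, and the masks;
- the types of all arms that are not masked;
- all the initial reward strings and stacks just described;
- the learner's coins after round $t$.

Given this information, the remaining types are assigned uniformly to the masked arms of each group, independently across groups.

For a fixed $w\in\{0,1\}^M$, consider the run that starts from memory state $w$ after round $t$. The type of a masked arm has no effect on this run until the arm is opened. By deferred decisions, we may draw an independent uniform ordering of the masked types in each group and hand them out as masked arms are opened.

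Call group $j\in J$ *lucky for $w$* if it has at least $n/2$ masked arms and its contender is among the first $\lfloor n/32\rfloor$ masked arms opened in that group. This requires the contender to be early in the ordering, which has probability at most $1/16$, independently across groups. The number $Y_w$ of lucky groups therefore satisfies $\mathbb E\,2^{Y_w}\le(17/16)^{|J|}$. By Jensen's inequality,
$$\mathbb E\max_wY_w\le\log_2\sum_w\mathbb E\,2^{Y_w}\le M+|J|/8.\tag{6}$$
This bounds the expected number of lucky groups in the actual run, however its memory state depends on the past.

Let $\mathcal E_j$ be the event that at least $n/64$ decoys of group $j$ are opened during $I_j(t)$. It occurs whenever all of the following hold:

- the contender is opened during $I_j(t)$;
- the contender is masked, which fails with probability $1/8$;
- at least $n/2$ arms of the group are masked, which fails with probability at most $1/4$ by Markov's inequality;
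- the group is not lucky.

By (5), (6) and $|J|\ge8M$,
$$\sum_{j\in J}\mathbb P(\mathcal E_j)\ge\Big(\frac34-\frac18-\frac14\Big)|J|-M-\frac{|J|}8\ge\frac{|J|}8\ge\frac m{16}.\tag{7}$$

**Step 3: Summing over windows.** Let $r_j(u)$ be the expected regret incurred in round $u$ on the decoys of group $j$. On $\mathcal E_j$, these decoys cost at least $(n/64)(s_j+1)a_j/2\ge cn/a_j$ during the window. Also $\ell_j(t)\le256\Delta t/a_j$. So (7) gives
$$\sum_{j\in J}\frac1{\ell_j(t)}\sum_{u\in I_j(t)}r_j(u)\ge\frac{c'K}{\Delta t}.\tag{8}$$

Sum (8) over the admissible $t$. We claim that each $r_j(u)$ receives total weight at most one. Let $t_0$ be the first $t$ whose window contains $u$. At most $u-t_0\le\ell_j(t_0)$ windows contain $u$, and each has length at least $\ell_j(t_0)$, which proves the claim. Therefore
$$\overline{\mathrm{Reg}}(\mu)\ge\frac{c'K}\Delta\sum_{t=\lceil R/\Delta\rceil}^{\lfloor T/129\rfloor}\frac1t\ge\frac{c'K}\Delta\ln\frac{T\Delta}{258R}.$$
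Since $T\Delta/R\ge1000$, this proves (4). ∎

## B Proof of Theorem 4

We use the following standard bounds here and in Appendix C.

**Lemma 1.** *Let $(W_u)$ be an adapted sequence on a fixed interval $I$, with conditional means $\pi_u$.*

*(a) Suppose $|W_u|\le1$, the conditional second moments are at most $p$, and $\eta\in(0,1]$. Then $|\sum_I(W_u-\pi_u)|\le\eta p|I|+L/\eta$, except with probability $2e^{-L}$.*

*(b) Suppose $W_u\in\{0,1\}$. Then each of the events $\{\sum W_u>2\sum\pi_u+L\}$ and $\{\sum W_u=0,\ \sum\pi_u>L\}$ has probability at most $e^{-L}$.*

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, the processes $\exp\sum(\pm\eta(W_u-\pi_u)-\eta^2p)$ are supermartingales. In case (b), so are $\exp\sum(W_u-2\pi_u)$ and $\mathbf 1\{\sum W_u=0\}\exp\sum\pi_u$. Apply Markov's inequality. ∎

We have $e^{-L}\le T^{-20}$, and every union bound below ranges over at most $T^5$ events. We analyze the run with the alarm disabled. It agrees with the true run up to the alarm.

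### B.1 Memory

There are at most $m$ cells, and the remainder is described by the list. The scout and the certificates need $O(m)$ numbers of $O(L)$ bits each. In particular, $1/p_C$ and $8\varepsilon_Cn_e$ are integers. Only one copy of $\mathsf{Pool}$ is active at a time. The total is $O(mL+L^6)$ bits.

### B.2 Robustness

Fix an epoch, condition on the history before it, and fix a cell $C$. Write $p,\varepsilon,n$ for $p_C,\varepsilon_C,n_e$. Let $\chi_u$ indicate that round $u$ goes to the watcher of $C$.

Note that $\varepsilon pn=v_C/\varepsilon\ge L/\varepsilon$. Apply Lemma 1(a) with $\eta=\varepsilon$. On every prefix $I$ of the epoch, each of
$$\sum_I\chi_u,\qquad\sum_I\chi_ug_u(i)\quad(i\in C),\qquad\sum_I\chi_u\big(X_u(A_u)-g_u(A_u)\big)$$
is within $2\varepsilon pn$ of its mean. In particular, the watcher plays at most $3pn$ rounds.

Given the epoch's assignment of rounds, $\mathsf{Pool}$ faces a fixed table. By Proposition 3, its regret to each $i\in C$ on its own rounds is at most
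$$3\varepsilon pn+V/\varepsilon=4\varepsilon pn=4V/\varepsilon.\tag{9}$$
For a listed cell this regret is zero.

Put $S_C(I)=p^{-1}\sum_I\chi_uX_u(A_u)$. Combining these bounds, with probability at least $1-T^{-2}$, for all epochs, cells and prefixes,
$$S_C(I)\ge\sum_Ig_u(i)-8\varepsilon_Cn_e\qquad(i\in C).\tag{10}$$
In a stationary environment, the same event gives
$$S_C(I)\le|I|\max_{i\in C}\mu_i+4\varepsilon_Cn_e.\tag{11}$$

By (10), after every round $t$ we have $U_C\ge\sum_{u\le t}g_u(i)$ for all $i\in C$. Every epoch that starts has $n_e\le4T$, so $V/\delta_e\le\sqrt{VT}$.

Let $\tau$ be the round of the alarm, or $T$ if there is none. There was no alarm after round $\tau-1$. Hence, for every arm $i$,
$$\sum_{u\le\tau}g_u(i)-\sum_{u\le\tau}X_u(A_u)\le\Gamma\sqrt{VT}+1.$$
By optional stopping, the second sum has the same expectation as $\sum_{u\le\tau}g_u(A_u)$. By Proposition 3, the rounds after $\tau$ add at most $2\sqrt{VT}$. The failure events contribute $O(1)$. This proves part 1.

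### B.3 Stationary regret

Let $\Delta_C=\min_{i\in C}\Delta_i$. Put $\bar\Delta_C=\Delta_C$ for listed cells and $\bar\Delta_C=\Delta_m$ for the remainder. Fewer than $m$ arms are listed, so $\Delta_C\le\bar\Delta_C$.

**Lemma 2.** *In a stationary environment, the following hold with probability at least $1-T^{-2}$.*

1. *The scout pulls each arm $i\ge2$ at most $O(L^2/\Delta_i^2)$ times.*
2. *In every epoch, every cell has $\bar\Delta_C\le896\,\varepsilon_C$.*
3. *If $\varepsilon_C>\delta_e$ in epoch $e$, then $\varepsilon_C\le\Delta_C/64$, and $C$ was already a cell in epoch $e-1$.*

*Proof.* By Hoeffding's inequality, we may assume that every level-$k$ average is within $2^{-k}$ of its mean. We may also assume that the scout gets at least $n_e/4$ rounds of every completed epoch.

By induction on $r$, the best arm always survives and $\mu_1-2^{1-r}\le\theta_r\le\mu_1$. An arm rejected at level $k$ then has gap above $2^{-k}$. An arm that passes level $k\le r$ has gap at most $2^{2-r}+3\cdot2^{-k}\le7\cdot2^{-k}$.

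So an arm that reaches level $k$ has gap at most $14\cdot2^{-k}$. It therefore gets $O(L/\Delta_i^2)$ pulls per pass. Pass $r$ takes at least $4^r$ pulls, so there are at most $L$ passes. This proves the first claim.

Suppose $C$ is tagged in pass $r$. All its arms were rejected in that pass, so $\Delta_C>2^{-r}$. If $C$ is listed, its arm survived pass $r-1$. If $C$ is the remainder, then either $r=1$ or at least $m$ arms survived pass $r-1$. In each case,
$$d_C\le\Delta_C\le\bar\Delta_C\le14d_C.\tag{12}$$
Likewise, a cell that is untagged after $r$ complete passes has $\bar\Delta_C\le7\cdot2^{-r}$.

The first $e$ passes take at most $2KL4^e\le n_{e-1}/4$ pulls, so they are complete when epoch $e$ starts. Untagged cells thus have $\bar\Delta_C\le7\delta_e$. Together with (12), this proves the second claim.

Finally, if $\varepsilon_C>\delta_e$, then $\varepsilon_C=d_C/64\le\Delta_C/64$, and the tag was assigned in a pass $r\le e-1$. That pass ended before epoch $e-1$ began. ∎

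We now work on the events of Lemma 2 and Section B.2.

**Step 1: The cost of scouting and watching.** By the bound on the number of pulls and by (9), the regret of the watchers in one epoch is at most
$$\sum_C\frac{3v_C\Delta_C}{\varepsilon_C^2}+\frac{4V}{\varepsilon_{\mathrm{rem}}},\tag{13}$$
where $\varepsilon_{\mathrm{rem}}$ belongs to the remainder. By Lemma 2(2), this is $O(LH+V/\Delta_m)$. There are at most $L$ epochs, and the scout's regret is $O(L^2H)$. This gives the bound in part 2, provided that no alarm occurs.

**Step 2: The collected reward is large.** Let $t$ lie in epoch $e$, so that $t\le2n_e$. By Lemma 2(2) and $\varepsilon_C\ge\delta_e$, expression (13) is also $O(V/\delta_e)$. The corresponding bounds for earlier epochs form a geometric series.

Splitting the arms at gap $\delta_e$ bounds the scout's regret up to $t$ by $\delta_et+O(KL^2/\delta_e)$. By Lemma 1(a), we may assume that $G$ differs from $\sum_{u\le t}\mu_{A_u}$ by at most $\delta_et+L/\delta_e$. Hence
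$$G\ge\mu_1t-cV/\delta_e,\tag{14}$$
where $c$ does not depend on $\Gamma$.

**Step 3: The certificates are small.** Let $C_0\supseteq\dots\supseteq C_e=C$ be the cells containing $C$ in epochs $0,\dots,e$. Write $\varepsilon_f$ for the value of $\varepsilon_{C_f}$ in epoch $f$. By (11),
$$U_C\le\mu_1t-\sum_{f<e}\Delta_{C_f}n_f+12\sum_{f\le e}\varepsilon_fn_f.$$
If $\varepsilon_f>\delta_f$, Lemma 2(3) gives $12\varepsilon_fn_f=48\varepsilon_fn_{f-1}\le\Delta_{C_{f-1}}n_{f-1}$, so this term is cancelled. The other terms sum to at most $12\sum_{f\le e}\delta_fn_f\le96V/\delta_e$.

With (14), this shows that no alarm occurs if $\Gamma\ge c+96$. The failure events contribute $O(1)$ to the expected regret. ∎

## C Proof of Proposition 3

The construction keeps a pool of sampled arms and evicts those that are covered by others, as in [PZ23, PR23]. It samples the pool on independent random rounds, as in [BGW+26]. Each arm is mixed with a baseline before it is tried, in the spirit of [SNL14, PZ23]. The pool is aggregated with CUSUM queues [Pag54], which play the role of fixed share [HW98]. Its size is controlled by a sampling argument of the kind used in [Cla95, BY20].

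Apart from $K,T,L,V$ and the bandit model, notation in this appendix is local.

### C.1 The algorithm

Let $N_0\ge4$ be a power of two with $N_0\le T^2$. Put
$$D=\lceil\log_2(T+1)\rceil,\qquad B=25L^2,\qquad\Lambda=(D+1)B\le25L^3.$$
There are *stages* $k=1,\dots,k^*$, with $N_k=2^{-k}N_0$ and $N_{k^*}=2$. Each stage has $B$ *slots* for each *rank* $j\in\{0,\dots,D\}$.

In round $t$, stage $k$ receives a baseline arm $b_t^{k+1}$ and produces a recommendation $b_t^k$. The last baseline $b_t^{k^*+1}$ is a fixed arm of $C$. Every slot proposes an arm, and an empty slot proposes its stage's baseline.

At most one slot is *served* in each round. Each slot of stage $k$ is served with probability $q_k=4^{-k}/\Lambda$, using fresh independent randomness. The algorithm pulls the proposal of the served slot, or $b_t^1$ if no slot is served.

Fix a stage. Write $N=N_k$, $q=q_k$, $b_t=b_t^{k+1}$, $\rho_t=b_t^k$ and $h=2NL$. An occupied slot holds a *trial* $w$. A trial has an arm $a_w$, a start round $s_w$, a budget $\beta_w$, a counter $z_w\in\{1,\dots,N-1\}$, a score $F_w$ and a queue $Q_w$. Round $t$ has five steps.

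1. **Arrivals.** Independently for each rank $j$, with probability $2^{-j}$, start a trial in a uniformly random free slot of that rank. Its arm is uniform on $C$. Its budget $\beta\in[T+1]$ satisfies $\mathbb P(\beta\ge x)=1/x$ for $x\in[T+1]$. Set $z=1$ and $F=Q=0$.

2. **Proposals.** Draw $\xi_t$ uniformly from $[N]$. Trial $w$ proposes $a_w$ if $\xi_t\le z_w$, and $b_t$ otherwise. Independently draw a trial $E_t$ with probabilities proportional to $\exp(Q_w/N)$, and let $\rho_t$ be its proposal. Such a trial exists because rank $0$ has an arrival in every round.

3. **Feedback.** Let $c_t(w)=1$ if $w$ is served and the reward is $1$, and let $c_t(w)=0$ otherwise. Set $F_w(t)=F_w(t-1)+c_t(w)$. If $c_t(w)=1$, use a uniform coin $\omega_t$ to update $z=z_w$:
   - if $\xi_t\le z$, increase $z$ by one with probability $\frac{(z+1)(N-z-1)}{2zN}$;
   - if $\xi_t>z$, decrease $z$ by one with probability $\frac{(z-1)(N-z+1)}{2(N-z)N}$.

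   Draw $\zeta_t\sim\mathrm{Ber}(4q/N)$ and put $r_t=c_t(E_t)+\zeta_t$. For all $w$, set $Q_w\leftarrow(Q_w+c_t(w)-r_t)^+$.

4. **Benchmarks.** With $Z_j(0)=0$, set
$$Z_j(t)=\max\Big\{Z_j(t-1),\ \max_{w\text{ of rank }j}\big(Z_j(s_w-1)+F_w(t)-h\big)\Big\}.$$

5. **Eviction.** A trial of rank $j$ is *ahead* if $F_w(t)>Z_l(t)-Z_l(s_w-1)+h$ for all $l>j$. Otherwise it receives a *strike*. Delete it once it has $\beta_w$ strikes. If a rank held $B$ trials in this round, it *overflows*, and all its trials are deleted.

By induction, $Z_j(t)$ is an integer in $[0,t]$. A trial stores $O(L)$ integers of $O(L)$ bits, including the values $Z_l(s_w-1)$. There are $O(L)$ stages with $O(L^3)$ slots each, so the memory is $O(L^6)$ bits.

For the analysis, the *virtual trial* $(a,s,\kappa)$ is a trial with arm $a$ that is placed in slot $\kappa$ in round $s$ and never deleted. Its counter and score are determined by the served slots, the reward vectors, the baselines and the coins $\xi,\omega$. They do not depend on the other trials of its stage.

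Below, "with high probability" refers to union bounds over events of probability $O(e^{-L})$. Their total failure probability over all stages is below $T^{-10}$.

### C.2 Single trials and their aggregation

For a trial with arm $a$ and counter $z$, let $\bar g_t=\frac zNg_t(a)+(1-\frac zN)g_t(b_t)$. For an empty slot, let $\bar g_t=g_t(b_t)$ and $z=1$.

**Lemma 3.** *With high probability, every virtual trial $(a,s,\kappa)$ satisfies, for all $I=[s,t]$,*
$$F(t)\ge q\sum_Ig_u(a)-3h-3q|I|/N.\tag{15}$$
*Moreover, every actual slot satisfies, for all $\tau$,*
$$q\sum_{t\le\tau}\big(g_t(b_t)-\bar g_t\big)\le2h+2q\tau/N.\tag{16}$$

*Proof.* Condition on the past, the current arrivals and $b_t$. The counter moves up and down with respective probabilities
$$q\,g_t(a)\frac{(z+1)(N-z-1)}{2N^2}\qquad\text{and}\qquad q\,g_t(b_t)\frac{(z-1)(N-z+1)}{2N^2}.$$
Its new value $z'$ therefore satisfies
$$\mathbb E\frac z{z'}\le1-\frac q{2N}\Big(g_t(a)-\bar g_t-\frac2N\Big),\qquad\mathbb E\frac{N-z}{N-z'}\le1-\frac q{2N}\Big(g_t(b_t)-\bar g_t-\frac2N\Big).$$
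It follows that
$$\frac1z\exp\Big(\frac q{2N}\sum_u\big(g_u(a)-\bar g_u-\tfrac2N\big)\Big)\quad\text{and}\quad\frac1{N-z}\exp\Big(\frac q{2N}\sum_u\big(g_u(b_u)-\bar g_u-\tfrac2N\big)\Big)$$
are supermartingales with initial value at most one. The second remains a supermartingale along an actual slot. Indeed, a deletion resets $z$ to $1$, which cannot increase it, and an empty round decreases it.

By Markov's inequality, each exponent is at most $L+\ln N\le2L$ with high probability. This gives (16), as well as $q\sum_I(g_u(a)-\bar g_u)\le2h+2q|I|/N$. Lemma 1(a) with $\eta=1/N$ gives $F(t)\ge q\sum_I\bar g_u-q|I|/N-NL$, and (15) follows. ∎

**Lemma 4.** *With high probability, for all ranks $j$ and all $I=[s,t]$,*
$$Z_j(t)-Z_j(s-1)\le q\sum_Ig_u(\rho_u)+2h+7q|I|/N.\tag{17}$$

*Proof.* Condition on the state after the arrivals of round $t$, and let $\Phi=\sum_w\exp(Q_w/N)$. The choice $E_t$ is independent of the vector $c_t(\cdot)$. So the weighted average over $w$ of $\mathbb E[c_t(w)-c_t(E_t)]$ is zero. Also $\mathbb E(c_t(w)-c_t(E_t))^2\le2q$ and $\mathbb E\exp(-\zeta_t/N)\le1-2q/N^2$. Hence
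$$\mathbb E\sum_w\exp\frac{Q_w+c_t(w)-r_t}N\le\Phi\Big(1+\frac{2q}{N^2}\Big)\Big(1-\frac{2q}{N^2}\Big)\le\Phi.$$
Arrivals and truncation at zero add at most $2\Lambda$ to $\Phi$ per round. So $\mathbb E\Phi\le2\Lambda T$ throughout, and with high probability every queue is always at most $N(L+\ln(2\Lambda T))\le h$. Thus, on every interval $I'$ in the life of a trial $w$,
$$\sum_{I'}c_u(w)\le\sum_{I'}r_u+h.\tag{18}$$

We claim that $Z_j(t)-Z_j(s-1)\le\sum_{u=s}^tr_u+h$, and argue by induction on $t\ge s-1$. If $Z_j(t)=Z_j(t-1)$, the claim follows from $r_t\ge0$. Otherwise $Z_j(t)=Z_j(s_w-1)+F_w(t)-h$ for some trial $w$.

- If $s_w\ge s$, apply (18) on $[s_w,t]$ and the induction hypothesis at $s_w-1$.
- If $s_w<s$, then $Z_j(s-1)\ge Z_j(s_w-1)+F_w(s-1)-h$. Apply (18) on $[s,t]$.

Finally, $c_u(E_u)$ has mean $qg_u(\rho_u)$ given everything drawn before the served slot and the rewards of round $u$. Lemma 1(a) with $\eta=1/N$, applied to $c_u(E_u)$ and to $\zeta_u$, gives $\sum_Ir_u\le q\sum_Ig_u(\rho_u)+7q|I|/N+h$. ∎

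### C.3 The size of the pool

Fix a rank $j$. Condition on the following for the whole horizon:

- the served slots and the reward vectors;
- all coins of the stages $k'>k$;
- the coins $\xi,\omega$ of the present stage, and its arrival coins for ranks above $j$.

This determines every virtual trial and every $Z_l$ with $l>j$. Because the table $g$ is fixed in advance, the arrival coins of the other ranks remain independent.

For $s\le t$ and $y\in\{0,\dots,T\}$, call a triple $(a,\beta,\kappa)$ *$(t,y)$-heavy at $s$* if the virtual trial $(a,s,\kappa)$ meets two conditions:

- judged as a trial of rank $j$, it gets fewer than $\beta$ strikes before round $t$;
- it satisfies $Z_j(s-1)+F(t)-h>y$.

Under our conditioning, heaviness is determined before the arrivals of round $s$. Let $\pi_s(t,y)$ be the conditional probability that the triple drawn for a rank-$j$ arrival in round $s$ is heavy.

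**Lemma 5.** *With high probability no rank overflows, and for rank $j=0$ and all $t$,*
$$\sum_{s\le t}\pi_s\big(t,Z_0(t)\big)\le L.\tag{19}$$

*Proof.* Apply Lemma 1(b) for every pair $(t,y)$. With high probability, either a heavy rank-$j$ trial arrives or $2^{-j}\sum_s\pi_s(t,y)\le L$. If rank $j$ never overflows, a heavy arrival is still present in round $t$ and forces $Z_j(t)>y$. Taking $y=Z_j(t)$ shows that, with high probability, either rank $j$ overflows or
$$\sum_{s\le t}\pi_s\big(t,Z_j(t)\big)\le2^jL\qquad\text{for all }t.\tag{20}$$

It remains to exclude overflow, which we do by downward induction on the rank. Rank $D$ has at most one arrival in expectation. With high probability it has at most $L+2<B$ arrivals in total.

For the step from $j$ to $j-1$, consider the variant in which these two ranks share their $2B$ slots. In each round, two distinct free slots are drawn uniformly, and one is offered to each rank. The overflow rule is unchanged.

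In both versions, each trial is served with probability $q$, and these events are mutually exclusive. So the law of the process is the same once slot names are forgotten. Overflow does not depend on slot names, and we may therefore prove this step for the variant. The derivation of (20) applies to it, with a filtration that includes the past arrivals of both ranks.

In the variant, the triples offered to the two ranks have the same conditional law. A heavy trial of rank $j-1$ thus arrives in round $s$ with conditional probability $2^{1-j}\pi_s(t,y)$. Apply Lemma 1(b) for all $(t,y)$ and use (20). Unless rank $j$ overflows, at most $5L$ arrivals of rank $j-1$ are $(t,Z_j(t))$-heavy.

Every rank-$(j-1)$ trial that is present and ahead in round $t$ is heavy in this sense. Indeed, it would have no more strikes if judged at rank $j$, and being ahead of $Z_j$ is exactly the second condition. So at most $5L$ trials of rank $j-1$ are ahead in any round.

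Now count the trials of rank $j-1$ present in round $t$ by their age $x=t-s_w+1$.

- The arrivals with $\beta_w>x/2$ number at most $\sum_{x\le T}2/x\le L$ in expectation. With high probability there are at most $3L$ of them.
- Any other present trial was ahead in at least $x/2$ rounds. If $2^l\le x<2^{l+1}$, these rounds are among the last $2^{l+1}$. So there are at most $5L\cdot2^{l+1}/2^{l-1}=20L$ such trials for each $l$.

The total is at most $3L+20LD<B$, which completes the induction. Then (19) is (20) for $j=0$ in the original process. ∎

### C.4 The regret of one stage

**Lemma 6.** *With high probability, for all $i\in C$ and $\tau\le T$,*
$$\sum_{t\le\tau}\big(g_t(i)-g_t(\rho_t)\big)\le10\tau/N+O(KL^3N/q).$$

*Proof.* Put $Y(t)=\sum_{u\le t}(g_u(i)-g_u(\rho_u)-10/N)$ and $\lambda=6h/q\ge1$. By (15) and (17), every virtual trial with arm $i$ and start round $u+1$ satisfies
$$Y(t)>Y(u)+\lambda\quad\Longrightarrow\quad F(t)>Z_j(t)-Z_j(u)+h\ \text{ for all }j.$$
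For $0\le u\le\tau$, let $n(u)$ be the number of $t\in[u,\tau]$ with $Y(t)\le Y(u)+\lambda$. This count includes $t=u$. So such a trial, judged at rank $0$, gets at most $n(u)-1$ strikes up to round $\tau$.

If $Y(u)+\lambda<Y(\tau)$, every triple with arm $i$ and budget at least $n(u)$ is therefore $(\tau,Z_0(\tau))$-heavy at $u+1$. These triples have probability at least $1/(Kn(u))$. By (19),
$$\sum_{u:\ Y(u)+\lambda<Y(\tau)}\frac1{n(u)}\le KL.\tag{21}$$

We show that (21) limits $Y(\tau)$. For $l\ge0$, let $u_l$ be the last time in $[0,\tau]$ at which $Y\le lD\lambda$. Fix $l$ with $(l+1)D\lambda<Y(\tau)$, and set
$$S_x=\{u\in[u_l,\tau]:Y(u)\le(lD+x)\lambda\},\qquad x=0,\dots,D.$$
Since $|S_0|=1$ and $|S_D|\le T+1\le2^D$, some $x<D$ has $|S_{x+1}|\le2|S_x|$. Each $u\in S_x$ appears in (21) and has $n(u)\le|S_{x+1}|$. So $S_x$ contributes at least $1/2$ to the sum.

The increments of $Y$ are at most $1\le\lambda$. Hence each $u\in S_x$ has $Y(u+1)\le(l+1)D\lambda$, which gives $S_x\subseteq[u_l,u_{l+1})$. The contributions of different $l$ are thus disjoint.

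By (21), there are at most $2KL$ such $l$. Therefore $Y(\tau)\le(2KL+1)D\lambda=O(KL^3N/q)$. ∎

### C.5 Putting the stages together

Fix $i\in C$ and $\tau$, and let $R_k=\sum_{t\le\tau}(g_t(i)-g_t(b_t^k))$. Substituting $N_k$ and $q_k$ into Lemma 6 gives
$$R_k\le c\,2^k\big(\tau/N_0+KL^6N_0\big).\tag{22}$$
This also holds for $k=k^*+1$, because $2^{k^*+1}=N_0$ and $R_k\le\tau$.

Consider one slot of stage $k$. By Lemma 1(a) with $\eta=1/N_k$, followed by (16), the regret to $i$ on the rounds where this slot is served is at most
$$q_k\sum_{t\le\tau}\big(g_t(i)-\bar g_t\big)+\frac{q_k\tau}{N_k}+N_kL\ \le\ q_kR_{k+1}+\frac{3q_k\tau}{N_k}+5N_kL.$$
By Lemma 1(a) with $\eta=1/N_0$, the rounds where no slot is served contribute at most $\max\{R_1,0\}+\tau/N_0+N_0L$.

Sum over the $\Lambda$ slots of each stage, using $\Lambda q_k=4^{-k}$. By (22), the resulting series in $k$ are geometric. Hence, for an absolute integer $c'\ge4$,
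$$\sum_{t\le\tau}\big(g_t(i)-g_t(A_t)\big)\le c'\big(\tau/N_0+KL^6N_0\big).$$
Take $N_0$ to be the least power of two that is at least $c'/\varepsilon$, and take $c_0\ge2c'^2$. Then $N_0\le2c'T\le T^2$, and the right side is at most $\varepsilon\tau+V/\varepsilon$. ∎

## D Discussion and Future Work

Stationary and adversarial bandits can each be handled in polylogarithmic memory, but handling both with $M$ bits costs a factor $\tilde\Theta(K/M)$. The memory is needed to know which arms must be watched closely for a change.

Several questions remain:

- The term $K/\Delta_m$ carries one logarithm in Theorem 2 and seven in Theorem 4.
- The lower bound takes $m$ of order $M$, while SAW affords $m$ of order $M/\log T$. For a fixed gap profile, the bounds therefore match only after a logarithmic change in memory.
- Theorem 2 does not cover gaps below $1000R/T$.
- The guarantees of SAW assume an oblivious adversary and a known horizon.
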